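# Regression assisted inference beyond the limits of prediction in paired experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a paired experiment, adjusting for covariate differences makes the estimator of the sample average treatment effect more precise, while adjusting for covariate levels makes its standard error less conservative. We ask whether either benefit requires that the covariates can be used to predict outcomes. We find the shortest asymptotic length among all confidence intervals justified by randomization alone, with length evaluated under a Gaussian working model whose covariance matrices are arbitrary apart from spectral bounds. A single interval attains this length over a whole family of working models and remains valid if all of them are false. With proportionally many Gaussian covariates the answer has a closed form. Differences help only as far as their contribution can be predicted, but levels help more. Heterogeneity due to at most as many effect modifiers as pairs causes no conservativeness, however poorly it can be predicted. With $\kappa$ modifiers per pair and $\kappa$ large, the reduction in reported variance has order $\kappa^{-1/2}$, whereas prediction yields order $\kappa^{-1}$.

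## 1 Introduction

Fogarty (2018a) regresses the treated-minus-control differences in a paired experiment on two blocks of covariates. The first holds within-pair covariate differences and lowers the variance of the estimator. The second holds pair-level averages. It leaves that variance asymptotically unchanged, but removes explained effect heterogeneity from the conservative standard error. Both blocks have fixed dimension, so their coefficients can be estimated consistently. When there are many weak covariates, perhaps more than there are pairs, this is no longer possible. What is each block then worth?

Existing work treats the two benefits separately. For the estimator, Lei and Ding (2021) and Lu et al. (2023) allow the number of covariates to grow in completely randomized experiments. Wu and Gagnon-Bartsch (2021) and Chen and Feng (2027) study leave-one-out adjustment in pairs. For the standard error, the classical estimator analyzed by Imai (2008) has been refined by regression (Fogarty, 2018b) and by comparing similar pairs (Bai et al., 2025, 2026). The closest work is that of Harshaw et al. (2026), who fix a linear estimator and choose among quadratic variance bounds by convex programming, using background knowledge that need not be correct; see also Mukerjee et al. (2018). To our knowledge, none of this work identifies the shortest valid interval when the estimator and the form of the interval are both unrestricted.

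We identify that interval without assuming that the working covariances are sparse, stationary or of low rank. The optimal estimator then gives each pair a weight depending on all of the assignments, and its standard error can be smaller than any based on out-of-sample prediction errors. The latter finding is related to the observation of Kong and Valiant (2018) that explained variance can be estimated before a predictor can be learned. Here, however, the reduction must be valid for arbitrary fixed potential outcomes.

## 2 A paired experiment with many weak covariates

Unit $j=1,2$ of pair $i=1,\dots,n$ has potential outcomes $r_{Tij}$ and $r_{Cij}$, with average $\ell_{ij}$. Let $\Delta_i$ be the mean of the two treatment effects in pair $i$, and let $\eta_i=\ell_{i1}-\ell_{i2}$. Independent uniform signs $V_i$ indicate which unit is treated. With $V=\operatorname{diag}(V_1,\dots,V_n)$, the vector of treated-minus-control differences and the sample average treatment effect are
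$$Y=\Delta+V\eta,\qquad \bar\tau=n^{-1}e^T\Delta,$$
where $e$ is the vector of ones. We write $\mathcal F$ for the potential outcomes and covariates, $E_V$ for expectation over the assignment, and $\|\cdot\|$ for the Euclidean or operator norm.

Let $D$ and $M$ be matrices of covariate differences and centered covariate levels, so that $M^Te=0$. Either may be empty. The regression of $Y$ on $X=(e,VD,M)$ has intercept $\hat\tau_{R2}$, homoskedastic standard error $S_{R2}$ and residual vector $\hat r$. We assume the following throughout.

**Condition 1** *(Leading Covariates).* The matrices $D$ and $M$ have a fixed number of columns, each with bounded average fourth power. The eigenvalues of $n^{-1}D^TD$ and $n^{-1}M^TM$ are bounded away from zero.

Coverage will be required for all potential outcomes satisfying the next condition.

**Condition 2** *(Moments).* $n^{-1}\sum_i(\Delta_i^4+\eta_i^4)\le C_0$ and $n^{-1}\sum_i\eta_i^2\ge 1/C_0$.

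An interval $\mathcal I_n$ may depend on $(V,Y)$, the covariates and independent auxiliary randomness. Call it *agnostic* if, for every $C_0$,
$$\liminf_{n\to\infty}\ \inf\ \operatorname{pr}(\bar\tau\in\mathcal I_n\mid\mathcal F)\ge1-\alpha,$$
where the infimum is over potential outcomes satisfying Condition 2. The classical paired interval is agnostic by Lyapunov's theorem and Chebyshev's inequality. With $z=\Phi^{-1}(1-\alpha/2)$, we measure length by the *reported variance* $\mathcal V_n=n|\mathcal I_n|^2/(2z)^2$. For an interval $\hat\tau\pm zS$ this equals $nS^2$.

The remaining covariates enter through a working model $W$, under which $V$ and
$$\Delta\sim N(\tau e+M\beta_M,\ \Gamma),\qquad \eta\sim N(D\beta_D,\ \Lambda)$$
are mutually independent. The coefficients are unknown and do not vary with $n$. The matrices $\Gamma$ and $\Lambda$ may be any functions of the covariates, such as Gram matrices of many further levels and differences. The model is used to compare lengths and plays no part in the coverage requirement.

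**Condition 3** *(Bounded Spectra).* For some $c\in(0,1)$ and all $n$, $0\preceq\Gamma\preceq c^{-1}I$ and $cI\preceq\Lambda\preceq c^{-1}I$.

## 3 A lower bound on length

Under $W$, the covariance of $Y$ given the assignment is the random matrix $\Omega=\Gamma+V\Lambda V$. Write a symmetric matrix as $A=A_+-A_-$ in terms of its positive and negative parts, and define
$$a_n=n^{-1}e^T\{(E_V\Omega^{-1})^{-1}-\Gamma\}e,$$
$$b_n(t)=n^{-1}\max\{\operatorname{tr}\Psi:\ \Psi\text{ diagonal},\ \pi(\Psi)\le t\},\qquad \pi(\Psi)=\operatorname{tr}(\Gamma-\Psi)_-+\operatorname{tr}(\Lambda+\Psi)_- .$$
The function $b_n$ is nondecreasing, and $0\le nb_n(t)\le\operatorname{tr}\Gamma+t$.

**Condition 4** *(Limits).* $a_n\to a$, and $b_n(t)\to b(t)$ for each positive integer $t$.

Under Condition 3 this always holds along a subsequence. Put $b=\lim_{t\to\infty}b(t)$.

**Theorem 1.** *Let $W$ satisfy Conditions 3 and 4. If an agnostic interval has $\operatorname{pr}_W(\mathcal V_n\le\sigma^2)\to1$, then $\sigma^2\ge a+b$.*

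The term $a$ is the cost of estimation. Among estimators $n^{-1}w^TY$ that have assignment-dependent weights and are unbiased for all potential outcomes, $a_n/n$ is the smallest randomization variance averaged over $W$. This is the criterion of Godambe and Joshi (1965). The minimum is attained at
$$w_*=\Omega^{-1}h_0,\qquad h_0=(E_V\Omega^{-1})^{-1}e .$$

The term $b$ is the unavoidable conservativeness. Moving a diagonal matrix $\Psi$ from $\Gamma$ to $\Lambda$ leaves the law of the data unchanged, yet turns harmless effect heterogeneity into randomization variance. The value $b_n(0)$ is a version of minimum trace factor analysis, which underlies the greatest lower bound to test reliability (Jackson and Agunwamba, 1977; Shapiro, 1982). The limit in $t$ appears because changes in covariance of bounded trace cannot be detected with certainty. It matters: for $\Gamma=I-n^{-1}ee^T$ we have $b_n(0)=0$ but $b=1$.

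If $\Gamma$ and $\Lambda$ are diagonal, then $a+b=\lim n^{-1}\operatorname{tr}(\Gamma+\Lambda)$, which is the probability limit of $nS_{R2}^2$. In that case no agnostic interval improves on the length of Fogarty's.

## 4 An interval attaining the bound

Given a working model satisfying Conditions 3 and 4 and an integer $k\ge1$, we construct a *candidate* consisting of an estimator, a variance estimator and a diagnostic.

For the estimator, approximate $w_*$ by $w=w_k$, where
$$w_0=e,\qquad w_{s+1}=w_s-(c/2)\{\Omega w_s-E_V(\Omega w_s)\}.\tag{1}$$
Each $w_s$ has mean $e$ and is unchanged when all signs are reversed, so $E_V(Vw_s)=0$. Set
$$\hat\tau=\hat\tau_{R2}+n^{-1}(w-e)^T\hat r .$$

For the variance, take $t_n\le n$ tending to infinity slowly enough that $b_n(t_n)\to b$. Let $(B_1,B_2)$ solve
$$\text{minimize }\operatorname{tr}(B_1\Gamma+B_2\Lambda)\quad\text{subject to}\quad 0\preceq B_1,B_2\preceq\frac{2n}{ct_n}I,\quad (B_1-B_2)_{ii}=1\ \text{ for all } i.\tag{2}$$
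Put $P_1=\operatorname{cov}(w)+B_1$ and $P_2=\operatorname{cov}(Vw)+B_2$. These matrices have the same diagonal part, which we call $P_0$. The form $q(y)=y^T(P_1+VP_2V-P_0)y$ therefore satisfies
$$E_V\,q(Y)=\Delta^TP_1\Delta+\eta^TP_2\eta\ \ge\ \Delta^T\operatorname{cov}(w)\Delta+\eta^T\operatorname{cov}(Vw)\eta=\operatorname{var}(w^TY\mid\mathcal F)\tag{3}$$
for all potential outcomes. Let $\psi$ truncate each coordinate to $[-T,T]$, where $T=t_n^{1/10}$, and set
$$\hat\sigma^2=\max[0,\ n^{-1}q\{\psi(\hat r)\}].$$

The diagnostic is needed because dense covariances can give one assignment a nonvanishing influence on $\hat\tau$, even for bounded outcomes. Call a product of at most $3k$ factors from $\{V,\Gamma,\Lambda\}$ a *word*, counting the identity as one. Define the nonrandom norm
$$|y|_*=\max_j\Big\{\sum_{\text{words }L}E_V(Ly)_j^2\Big\}^{1/2}.$$
The candidate is *flagged* if $|\hat r|_*+|V\hat r|_*>n^{3/8}$.

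Given $J$ candidates and $\varepsilon>0$, draw $U_1,\dots,U_J$ independently and uniformly from $(1,2)$. Choose the index $m$ minimizing $\hat\sigma_m^2+\varepsilon U_m$, and report
$$\hat\tau_m\pm zn^{-1/2}(\hat\sigma_m^2+\varepsilon U_m)^{1/2}.\tag{4}$$
If any candidate is flagged, enlarge (4) so that it also contains the classical paired interval.

**Theorem 2.** *(i) For fixed candidates and fixed $\varepsilon$, this interval is agnostic.*

*(ii) Let $\mathcal W$ be a family of working models satisfying Conditions 3 and 4. Suppose that a countable subfamily is dense for the distance $\limsup_n(\|\Gamma-\Gamma'\|+\|\Lambda-\Lambda'\|)$. Then there is a single agnostic interval such that, under every $W\in\mathcal W$,*
$$\mathcal V_n\le a+b+o_p(1),$$
*where $a$ and $b$ are computed from $W$.*

The bound in Theorem 1 is thus sharp. The interval in (ii) is obtained by letting $J$ grow and $\varepsilon$ shrink slowly. Since $\mathcal W$ may be indexed by unknown variance components, the strength of the covariates need not be known in advance.

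## 5 The value of differences and of levels

Let $D_1$ and $M_1$ be further covariate differences and levels, of sizes $n\times p_D$ and $n\times p_M$, with all entries independent standard normal. Suppose that $p_D/n\to\kappa_D$ and $p_M/n\to\kappa_M$, with both limits in $(0,\infty)$. Independent Gaussian coefficients on these covariates, together with independent noise, give
$$\Gamma=\gamma_M M_1M_1^T/p_M,\qquad \Lambda=\gamma_0I+\gamma_D D_1D_1^T/p_D .$$
Let $\sigma_P^2$ be the unique positive solution of
$$\sigma_P^2=\gamma_0+\frac{\gamma_D\kappa_D\sigma_P^2}{\kappa_D\sigma_P^2+\gamma_D}+\frac{\gamma_M\kappa_M\sigma_P^2}{\kappa_M\sigma_P^2+\gamma_M}.\tag{5}$$
This is a two-block form of the equation for the risk of optimally tuned ridge regression (Dobriban and Wager, 2018).

**Theorem 3.** *For almost every sequence of covariates, and all $\gamma_0>0$ and $\gamma_D,\gamma_M\ge0$, Conditions 3 and 4 hold with*
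$$a=\gamma_0+\frac{\gamma_D\kappa_D\sigma_P^2}{\kappa_D\sigma_P^2+\gamma_D},\qquad b=\gamma_M\big(1-\kappa_M^{-1/2}\big)_+^2 .$$
*By contrast, predictions of each $Y_i$ from the covariates, the assignment and the other pairs' differences have average mean squared error at least $\sigma_P^2-o_p(1)$. If $\gamma_M>0$, then $a+b<\sigma_P^2$.*

By Theorem 2, one agnostic interval attains $a+b$ for all $(\gamma_0,\gamma_D,\gamma_M)$ at once. Comparing $a+b$ with (5) answers our question. The contribution of the differences is the same in both expressions. The contribution of the levels falls from a prediction error to the lower edge of the Marchenko–Pastur law.

That edge is zero whenever $\kappa_M\le1$. No conservativeness is then needed, even if $\kappa_D+\kappa_M>1$ and least squares is undefined. For large $\kappa_M$, the fraction of $\gamma_M$ removed is about $2\kappa_M^{-1/2}$, whereas the fraction removed in (5) is of order $\kappa_M^{-1}$. Averaging squared differences between pairs with similar covariates removes none of it in the limit, because the off-diagonal entries of $\Gamma$ tend to zero uniformly.

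The levels also enter $a$, through $\sigma_P^2$, when $\gamma_D>0$. Unlike in fixed dimension, they now affect the precision of the estimator. Table 1 evaluates the formulas.

**Table 1.** Limiting variances for $\gamma_0=1$, $\gamma_D=\gamma_M=2$ and $\kappa_D=\kappa_M=\kappa$. Ignoring $D_1$ and $M_1$ gives a reported variance of 5.

| $\kappa$ | 1/4 | 1/2 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|---|
| Prediction bound, $\sigma_P^2$ | 1.70 | 2.56 | 3.56 | 4.24 | 4.61 | 4.90 |
| Shortest agnostic interval, $a+b$ | 1.35 | 1.78 | 2.28 | 2.79 | 3.30 | 4.08 |
| Variance of the estimator, $a$ | 1.35 | 1.78 | 2.28 | 2.62 | 2.80 | 2.95 |

## 6 Discussion

Optimality here concerns the length that an interval stays below with probability tending to one. We make no claim about the expected length of intervals whose scaled length remains random in the limit. The results are also first order: the rates at which the tuning parameters grow are not explicit, and we have not studied small samples.

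Our intervals use the outcomes through $Y$. Theorem 1 extends to intervals that also use pair totals if the working model makes those totals independent of $(\Delta,\eta,V)$, since they then act as auxiliary randomness. Under non-Gaussian working models, the shapes of the outcome distributions may allow further gains of the kind found by Aronow et al. (2014). Combining those gains with the present ones remains open.

## Appendix A. Facts and lemmas

Fix a candidate. Constants $C$ may depend on $k$ and on the constants in the conditions, but not on $n$. Write $v=(V_1,\dots,V_n)$, let $v^j$ be $v$ with its $j$th sign reversed, and set $\nabla_jF=F(v^j)-F(v)$. A *polynomial* is a polynomial in $v$ of degree bounded in $n$. An unindexed sum $\sum$ denotes a linear combination with boundedly many terms, whose coefficients are bounded, nonrandom and independent of the coordinate indices.

**Fact 1** (O'Donnell, 2014, Chapters 2 and 9). Every $F$ satisfies $\operatorname{var}F\le\frac14\sum_jE(\nabla_jF)^2$. If $F$ has degree $d$ and $p\ge2$, then $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$.

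By Hölder's inequality, the $L^2$ norm of a product of boundedly many polynomials is therefore at most $C$ times the product of their $L^2$ norms. In particular, if $\xi$, $\zeta$ and $N$ have polynomial entries and $\|N\|\le C$ for every $v$, then
$$\sum_lE\{\xi_l(N^T\zeta)_l\}^2\le C\max_lE(\xi_l^2)\,E\|\zeta\|^2.\tag{6}$$

**Lemma 1.** *Every vector $x$ in the list $w_0,\ \Lambda Vw_0,\ w_1,\ \Lambda Vw_1,\dots,w_k,\ Vw_k$ has $\|\operatorname{cov}(x)\|\le C$.*

*Proof.* For any random vector $x$,
$$\nabla_j(Vx)_i=V_i\nabla_jx_i-2\cdot1_{\{i=j\}}V_jx_j(v^j).$$
Induction in (1) then shows that each $x$ in the list satisfies
$$\nabla_jx_i=\sum L_{ij}\,V_j\,x'_j(v^j),\tag{7}$$
where each $L$ is a word and each $x'$ precedes $x$ in the list.

All members of the list have mean $e$ or $0$. If the lemma holds for the predecessors of $x$, their coordinates therefore have bounded second moments. Fact 1, (6) and (7) then give $\operatorname{var}(y^Tx)\le C\|y\|^2$ for every nonrandom $y$. ∎

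**Lemma 2.** *With $C'$ depending only on $c$,*
$$n^{-1}\operatorname{tr}\{\operatorname{cov}(w)\Gamma+\operatorname{cov}(Vw)\Lambda\}\le a_n+C'(1-c^2/2)^{2k}.$$
*Moreover, $n^{-1}h_0^T(w_*-e)\to0$ in probability.*

*Proof.* We have $cI\preceq\Omega\preceq2c^{-1}I$, so $\|h_0\|$ and $\|w_*\|$ are at most $C'n^{1/2}$. The error $g_s=w_s-w_*$ has mean zero. Since $\Omega w_*$ is nonrandom, $g_{s+1}$ is the centered version of $(I-c\Omega/2)g_s$. Hence $E\|g_k\|^2\le C'n(1-c^2/2)^{2k}$.

The trace in the lemma equals $E(w^T\Omega w)-e^T\Gamma e=na_n+E(g_k^T\Omega g_k)$, which proves the first claim. For the second, write $h_0^T(w_*-e)=h_0^T(w_k-e)-h_0^Tg_k$. The first term is $O_p(n^{1/2})$ by Lemma 1, and the second has $L^2$ norm at most $C'n(1-c^2/2)^k$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Lemma 3.** *The value of (2) is at most $nb_n(t_n)$. Consequently $\operatorname{tr}P_l\le Cn$ and $\|P_l\|\le Cn/t_n$ for $l=0,1,2$.*

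*Proof.* Put $\rho=2n/(ct_n)\ge2$. Apply the minimax theorem to
$$\operatorname{tr}\Psi+\operatorname{tr}\{B_1(\Gamma-\Psi)\}+\operatorname{tr}\{B_2(\Lambda+\Psi)\},$$
with $\Psi$ diagonal and $(B_1,B_2)$ in the compact set $0\preceq B_1,B_2\preceq\rho I$. The value of (2) is thus $\sup_\Psi\{\operatorname{tr}\Psi-\rho\pi(\Psi)\}$.

Since $\Psi=0$ gives zero, we may restrict attention to $\Psi$ with $\rho\pi(\Psi)\le\operatorname{tr}\Psi$. As $\operatorname{tr}\Psi\le n/c+\pi(\Psi)$, this forces $\pi(\Psi)\le t_n$, proving the first claim. The rest follows from $c\operatorname{tr}B_2\le nb_n(t_n)$, the identity $\operatorname{tr}B_1=n+\operatorname{tr}B_2$, and Lemma 1. ∎

**Lemma 4.** *We have $|y|_*\le C\|y\|$. Further, $E|x|_*^4=O(n)$ if $x=Vy$ with $y$ nonrandom and $\sum_iy_i^4=O(n)$, or if $x$ is centered Gaussian with covariance of bounded norm.*

*Proof.* Words have bounded norm, so $|y|_*^2=\max_jy^TQ_jy$ with $Q_j\succeq0$, $\operatorname{tr}Q_j\le C$ and $\sum_jQ_j\preceq CI$. This gives the first claim. For independent signs or standard normal variables $v$, and $Q\succeq0$, we have $E(v^TQv)^2\le3(\operatorname{tr}Q)^2$. This gives the Gaussian case directly. In the other case,
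$$E|Vy|_*^4\le3\sum_j\Big\{\sum_i(Q_j)_{ii}y_i^2\Big\}^2\le C\sum_{i,j}(Q_j)_{ii}y_i^4=O(n).\qquad∎$$

The next lemma uses the discrete integration by parts of Nourdin et al. (2010), together with a second-order Poincaré argument in the manner of Chatterjee (2009).

**Lemma 5.** *Let $y,y'$ be nonrandom, with $\|y\|+\|y'\|=O(n^{1/2})$ and $|y|_*+|y'|_*=o(n^{1/2})$. If*
$$F=n^{-1/2}\{(w-e)^Ty+w^TVy'\}$$
*has variance tending to $s^2$, then $F$ converges in distribution to $N(0,s^2)$.*

*Proof.* Put $\mu_j^2=1+\sum_LE\{(Ly)_j^2+(Ly')_j^2\}$, the sum being over words, and let $\mu=\max_j\mu_j$. Then $\sum_j\mu_j^2=O(n)$ and $\mu=o(n^{1/2})$.

*Step 1: the form of the gradient.* Call a vector $x$ of polynomials *tame* if its entries are bounded in $L^2$ and
$$\nabla_lx_j=\sum\zeta_jN_{jl}\xi_l,$$
where $\zeta$, $N$ and $\xi$ have polynomial entries, $\|N\|\le C$, and the entries of $\zeta$ and $\xi$ are bounded in $L^2$. Sums and entrywise products of tame vectors are tame. This follows from the rule $\nabla(xx')=x\nabla x'+x'\nabla x+\nabla x\nabla x'$, Fact 1, and Schur's inequality $\|N\circ N'\|\le\|N\|\|N'\|$ for entrywise products. By (7), the vectors in Lemma 1 are tame.

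For a word $L$, telescoping over its factorizations $L=L'VL''$ gives $\nabla_lL_{ji}=-2V_l\sum L'_{jl}(v)L''_{li}(v^l)$. Applying this identity repeatedly to the last factor yields
$$\nabla_lL_{ji}=\sum L'_{jl}\,\xi_l\,L''_{li},\tag{8}$$
with all words evaluated at $v$ and each $\xi_l$ a bounded polynomial. The diagonal of any word is therefore tame, and in particular so is $v$. Taking $i=j$ in (7) now shows inductively that $\{x_j(v^j)\}_j$ is tame for each $x$ in Lemma 1.

Write $\partial_jF=-V_j\nabla_jF/2$. Since the transpose of a word is a word, (7) gives
$$\partial_jF=n^{-1/2}\sum p_jx_j,\tag{9}$$
where each $x$ is tame and each $p$ has the form $Ly$ or $Ly'$. By (8), these vectors $p$ satisfy
$$\|p_j\|_{L^2}\le\mu_j,\qquad\nabla_lp_j=\sum N_{jl}\xi_l,\qquad\|N\|\le C,\qquad\|\xi_l\|_{L^2}\le C\mu_l.\tag{10}$$

*Step 2: a variance bound.* For a fixed sign vector $\epsilon$, let $G_\epsilon=\sum_j\partial_jF(v)\,\partial_jF(\epsilon\circ v)$. The map $v\mapsto\epsilon\circ v$ preserves the law of $v$ and commutes with each $\nabla_l$. By (9), $nG_\epsilon$ is therefore a bounded linear combination of sums $\sum_jp_jp_j'x_j$, with $x$ tame and $p,p'$ satisfying (10), uniformly in $\epsilon$.

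Apply $\nabla_l$ to such a sum and expand by the product rule. Each resulting term has the form $\xi_l\sum_jN_{jl}\zeta_j$ with $\|N\|\le C$. If $m$ of the two factors $p,p'$ have been differenced, then
$$\|\xi_l\|_{L^2}\le C\mu_l^m,\qquad\|\zeta_j\|_{L^2}\le C\mu_j^{2-m}.$$
For $m\le1$, (6) bounds the sum over $l$ of the second moments by $C\mu^{2m}\sum_j\mu_j^{4-2m}\le C\mu^2n$.

For $m=2$, we have $|N_{jl}|\le C|N'_{jl}N''_{jl}|$, where $N'$ and $N''$ come from (10). The term then has $L^2$ norm at most
$$C\mu_l^2\sum_j\|N'_{jl}\|_{L^2}\|N''_{jl}\|_{L^2}\le C\mu_l^2,$$
because the columns of $N'$ and $N''$ have bounded length. The sum of second moments is again at most $C\mu^2n$. Fact 1 now gives $\max_\epsilon\operatorname{var}G_\epsilon\le C\mu^2/n\to0$.

*Step 3: the characteristic function.* Draw $\rho$ uniformly from $(0,1)$ and, given $\rho$, draw independent signs $\epsilon_i$ with mean $\rho$. Put $R_j=E_\epsilon\,\partial_jF(\epsilon\circ v)$. This averaging divides a monomial of degree $d-1$ by $d$. Since $EF=0$, expanding in monomials shows that
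$$E(Fh)=\sum_jE(R_j\,\partial_jh)$$
for every function $h$ of $v$. Thus $G=\sum_jR_j\partial_jF=E_\epsilon G_\epsilon$ has mean $\operatorname{var}F$, and its variance tends to zero by Step 2.

For $h=\exp(\mathrm i\theta F)$, Taylor's theorem gives $|\partial_jh-\mathrm i\theta h\,\partial_jF|\le\theta^2(\partial_jF)^2$. By Hölder's inequality and (9),
$$\sum_jE\{|R_j|(\partial_jF)^2\}\le\sum_jE|\partial_jF|^3\le Cn^{-3/2}\sum_j\mu_j^3\to0 .$$
Hence $\varphi(\theta)=Eh$ satisfies $\varphi'(\theta)=-\theta s^2\varphi(\theta)+o(1)$ uniformly on compact sets. It follows that $\varphi(\theta)\to\exp(-\theta^2s^2/2)$. ∎

## Appendix B. Proof of Theorem 1

Fix a positive integer $t$ and a number $\lambda>0$. Let $\Psi$ attain $b_n(t)$. Its entries are at most $c^{-1}+t$ in absolute value, so $h=h_0-(\Gamma-\Psi)e$ has $\|h\|^2=O(n)$. Let $W'$ be the Gaussian model with the same means as $W$ and with covariances
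$$\Gamma'=(\Gamma-\Psi)_++\lambda hh^T/n,\qquad\Lambda'=(\Lambda+\Psi)_+ .$$

We first show that the interval remains short under $W'$. Given $V$, the covariance of $Y$ under $W'$ is $\Omega+N$, where $N\succeq0$ and $\operatorname{tr}N\le t+\lambda\|h\|^2/n=O(1)$. The Kullback–Leibler divergence $K$ of the law of the data under $W'$ from that under $W$ is at most $E\operatorname{tr}(\Omega^{-1}N)/2=O(1)$. Any event $A$ determined by the data satisfies
$$\operatorname{pr}_{W'}(A)\log\{1/\operatorname{pr}_W(A)\}\le K+\log2.$$
Therefore $\operatorname{pr}_{W'}(\mathcal V_n\le\sigma^2)\to1$.

The interval also retains its coverage. The matrices $\Gamma'$ and $\Lambda'$ have bounded norm, and $\operatorname{tr}\Lambda'\ge\operatorname{tr}\Lambda+\operatorname{tr}\Psi\ge cn$. By the inequalities of Markov and Chebyshev, Condition 2 holds with $W'$-probability arbitrarily close to one when $C_0$ and $n$ are large. Hence $\liminf\operatorname{pr}_{W'}(\bar\tau\in\mathcal I_n)\ge1-\alpha$.

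Under $W'$, the conditional law of $\bar\tau$ given the data is normal with variance $s^2(V)/n$, where
$$ns^2(V)=\min_x\{(x-e)^T\Gamma'(x-e)+x^TV\Lambda'Vx\}.$$
We have $A_+\succeq A$ for symmetric $A$, and $x^T\Omega x\ge2x^Th_0-h_0^Tw_*$. The expression in braces is therefore at least
$$\begin{aligned}
&x^T\Omega x-2x^T(\Gamma-\Psi)e+e^T(\Gamma-\Psi)e+\lambda\{h^T(x-e)\}^2/n\\
&\quad\ge na_n+\operatorname{tr}\Psi-h_0^T(w_*-e)+2h^T(x-e)+\lambda\{h^T(x-e)\}^2/n\\
&\quad\ge na_n+nb_n(t)-h_0^T(w_*-e)-n/\lambda .
\end{aligned}$$
By Lemma 2, $s^2(V)\ge a+b(t)-1/\lambda-o_p(1)$.

An interval with $\mathcal V_n\le\sigma^2$ has conditional coverage at most $2\Phi\{z\sigma/s(V)\}-1$. Coverage of $1-\alpha$ thus requires $\sigma^2\ge a+b(t)-1/\lambda$. Let $t$ and $\lambda$ tend to infinity. ∎

## Appendix C. Proof of Theorem 2

### C.1 Coverage

It suffices to consider an arbitrary sequence of potential outcomes satisfying Condition 2. Let $\Delta^\circ$ be the least squares residual of $\Delta$ on $(e,M)$, and let $\eta^\circ$ be that of $\eta$ on $D$. The coefficients in these regressions are bounded, so both residuals have bounded average fourth powers. With $Y^\circ=\Delta^\circ+V\eta^\circ$, we have $Y=X\beta+Y^\circ$ for a nonrandom $\beta$ whose first entry is $\bar\tau$.

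*The estimator.* The blocks of $X^TY^\circ$ are $e^TV\eta^\circ$, $D^TV\Delta^\circ$ and $M^TV\eta^\circ$. These, and the off-diagonal blocks of $X^TX$, are $O_p(n^{1/2})$ by Chebyshev's inequality. Consequently
$$\hat\beta-\beta=O_p(n^{-1/2}),\qquad\hat\tau_{R2}-\bar\tau=n^{-1}e^TV\eta^\circ+O_p(n^{-1}),\qquad\|\hat r-Y^\circ\|=O_p(1).$$
Lemma 1 gives $(w-e)^TX=O_p(n^{1/2})$. Since $\hat r=Y^\circ-X(\hat\beta-\beta)$, each candidate satisfies
$$n^{1/2}(\hat\tau-\bar\tau)=F+o_p(1),\qquad F=n^{-1/2}\{(w-e)^T\Delta^\circ+w^TV\eta^\circ\},\tag{11}$$
and $\operatorname{var}F$ is bounded.

*The variance estimator.* Define $\tilde\Delta$ and $\tilde\eta$ by $\tilde\Delta\pm\tilde\eta=\psi(\Delta^\circ\pm\eta^\circ)$. Their entries are bounded by $T$, and their squared distances from $\Delta^\circ$ and $\eta^\circ$ are $O(n/T^2)$. By (3) and Lemma 1,
$$\nu_n:=n^{-1}(\tilde\Delta^TP_1\tilde\Delta+\tilde\eta^TP_2\tilde\eta)\ge\operatorname{var}F-o(1).$$

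Let $P$ be one of $P_0,P_1,P_2$, and let $x,x'$ be nonrandom with entries bounded by $T$. By Lemma 3, the form $Z=(x+Vx')^TP(x+Vx')$ has mean at most $x^TPx+CT^2n$, and its variance is at most
$$4T^2\|P\|\,x^TPx+2T^4\|P\|\operatorname{tr}P\le CT^4t_n^{-1}(x^TPx+n)^2 .$$
Perturbing $x+Vx'$ by a vector of norm $O_p(1)$ changes $Z^{1/2}$ by $O_p\{(n/t_n)^{1/2}\}$. The perturbed form thus equals $EZ+O_p\{T^2t_n^{-1/2}(x^TPx+n)\}$.

The vector $\psi(\hat r)$ is such a perturbation of $\tilde\Delta+V\tilde\eta$. Apply the preceding estimate with $(P,x,x')$ equal to $(P_1,\tilde\Delta,\tilde\eta)$, $(P_2,\tilde\eta,\tilde\Delta)$ and $(P_0,\tilde\Delta,\tilde\eta)$. In the last case $x^TPx\le CT^2n$. Since $T^4t_n^{-1/2}\to0$, the identity in (3) yields
$$\hat\sigma^2=\nu_n+o_p(1+\nu_n).\tag{12}$$

*The diagnostic and the selection.* By Lemma 4,
$$|\hat r|_*+|V\hat r|_*=|\Delta^\circ|_*+|\eta^\circ|_*+O_p(n^{1/4}).$$
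We may argue along subsequences. Suppose first that $|\Delta^\circ|_*+|\eta^\circ|_*>2n^{3/8}$ for some candidate. That candidate is then flagged with probability tending to one, and coverage follows from that of the classical interval.

Otherwise Lemma 5 applies to every candidate. Along a further subsequence, (11) and (12) give
$$n^{1/2}(\hat\tau_m-\bar\tau)\to N(0,s_m^2)\ \text{in distribution},\qquad\hat\sigma_m^2\to\nu^{(m)}\in[s_m^2,\infty]\ \text{in probability}.$$
If every $\nu^{(m)}$ is infinite, coverage tends to one. If not, the selected index agrees with probability tending to one with the almost surely unique minimizer of $\nu^{(m)}+\varepsilon U_m$. That minimizer is independent of $V$. Conditioning on $U_1,\dots,U_J$ shows that (4) has limiting coverage at least $1-\alpha$. This proves (i).

### C.2 Length

Fix a candidate, and let $W$ be any model satisfying Condition 3, not necessarily the one used to construct the candidate. Define the *cost* of the candidate under $W$ as $n^{-1}\operatorname{tr}(P_1\Gamma+P_2\Lambda)$. We claim that, under $W$,
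$$\hat\sigma^2=\text{cost}+o_p(1).\tag{13}$$

Given $V$, the vector $Y^\dagger=Y-E_W(Y\mid V)$ is $N(0,\Omega)$, and $\hat r$ is its projection orthogonal to the columns of $X$. Thus $\|\hat r-Y^\dagger\|=O_p(1)$. By Lemma 4, the probability of a flag is $O(n^{-1/2})$, uniformly over models with a given $c$.

Given $V$, the vector $\chi=Y^\dagger-\psi(Y^\dagger)$ has mean zero. By the Gaussian Poincaré inequality, its covariance has norm at most $\|\Omega\|\max_i\operatorname{pr}(|Y_i^\dagger|>T\mid V)=o(1)$. For $P\in\{P_0,P_1,VP_2V\}$, Lemma 3 now gives
$$\|P^{1/2}\{\psi(\hat r)-Y^\dagger\}\|^2=o_p(n),\qquad\|P^{1/2}Y^\dagger\|^2=O_p(n).$$
Hence $q\{\psi(\hat r)\}=q(Y^\dagger)+o_p(n)$. Moreover,
$$E\{q(Y^\dagger)\mid V\}=\operatorname{tr}(P_1\Gamma+P_2\Lambda)+\sum_{i\ne j}V_iV_j\{(P_1)_{ij}\Lambda_{ij}+(P_2)_{ij}\Gamma_{ij}\}.$$
The variance of the last sum and the conditional variance of $q(Y^\dagger)$ are both at most $C\operatorname{tr}(P_1^2+P_2^2)=o(n^2)$. This proves (13).

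Write $\sigma_*^2(W)=a+b$. By Lemmas 2 and 3, the candidate built from $(W,k)$ has cost at most $\sigma_*^2(W)+C'(1-c^2/2)^{2k}+o(1)$ under $W$.

Now let $W\in\mathcal W$, and take $W'$ in the countable subfamily at distance less than $\delta<c/2$. For any candidate and large $n$, the costs under $W$ and $W'$ differ by at most $\delta n^{-1}\operatorname{tr}P_2$, because $\operatorname{tr}P_1=\operatorname{tr}P_2$. Both costs are at least $(c/2)n^{-1}\operatorname{tr}P_2$, so each is at most $1+2\delta/c$ times the other.

Apply Theorem 1 under $W'$ to the interval based on the single candidate $(W,k)$, and let $k\to\infty$ and $\varepsilon\to0$. This gives $\sigma_*^2(W')\le(1+2\delta/c)\sigma_*^2(W)$. Some candidate built from $W'$ therefore has cost under $W$ eventually at most
$$(1+2\delta/c)^2\sigma_*^2(W)+\delta.\tag{14}$$

Finally, enumerate the candidates built from the countable subfamily and all $k$. Let $\mathcal I^{(J)}$ use the first $J$ of them, with $\varepsilon=1/J$. Choose strictly increasing $n_J$ such that two statements hold for $n\ge n_J$. First, $\mathcal I^{(J)}$ has coverage at least $1-\alpha-1/J$ under Condition 2 with $C_0=J$. Second, a flag has probability at most $1/J$ under every model with $c\ge1/J$.

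Use $\mathcal I^{(J)}$ when $n_J\le n<n_{J+1}$. The resulting interval is agnostic. Under each $W\in\mathcal W$, it has $\mathcal V_n\le\hat\sigma_m^2+o_p(1)$ for every fixed $m$. Together with (13) and (14), and since $\delta$ is arbitrary, this proves (ii). ∎

## Appendix D. Proof of Theorem 3

Outside events of exponentially small probability, $\|D_1\|$ and $\|M_1\|$ are at most $Cn^{1/2}$. Condition 3 therefore holds almost surely.

*The value of $b$.* Put $\lambda_*=\gamma_M(1-\kappa_M^{-1/2})_+^2$. Almost surely, the spectral distribution of $\Gamma$ converges to a Marchenko–Pastur law whose support has left endpoint $\lambda_*$, and $\lambda_{\min}(\Gamma)\to\lambda_*$ (Silverstein, 1985). Taking $\Psi=\lambda_{\min}(\Gamma)I$ gives $\liminf b_n(t)\ge\lambda_*$.

Conversely, fix $\delta\in(0,1)$. Let $\Pi$ project onto eigenvectors for the $\lceil\delta n\rceil$ smallest eigenvalues of $M_1M_1^T$, chosen uniformly at random within tied eigenspaces. By orthogonal invariance, each $\Pi_{ii}$ has a beta distribution and concentrates exponentially about $\delta$. Thus $\max_i|\Pi_{ii}-\delta|\to0$ almost surely.

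The correlation matrix $B$ obtained by rescaling $\Pi$ then satisfies $\|B-\Pi/\delta\|\to0$. If $\pi(\Psi)\le t$,
$$\operatorname{tr}\Psi=\operatorname{tr}(B\Gamma)-\operatorname{tr}\{B(\Gamma-\Psi)\}\le\operatorname{tr}(B\Gamma)+t\|B\|.$$
So $\limsup b_n(t)$ is at most the upper $\delta$-quantile of the limiting spectral law. Letting $\delta\to0$ gives $b=\lambda_*$.

*The value of $a$.* Let $V'$ be an independent copy of $V$. Independent real Wishart matrices are asymptotically free from one another and from independent, uniformly bounded matrices with a joint limit distribution (Collins and Śniady, 2006). This applies to the families $\{\Gamma\}$, $\{\Lambda\}$ and $\{V,V'\}$.

The normalized traces of $V$, $V'$ and $VV'$ tend to zero. An alternating product of centered polynomials in $\Gamma$, $V\Lambda V$ and $V'\Lambda V'$ is therefore an alternating product of asymptotically centered elements of those three families. It follows that these three matrices converge jointly to free variables $g,l,l'$, with trace $\phi$. Their $R$-transforms are
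$$\mathcal R_g(u)=\frac{\gamma_M}{1-\gamma_Mu/\kappa_M},\qquad\mathcal R_l(u)=\mathcal R_{l'}(u)=\gamma_0+\frac{\gamma_D}{1-\gamma_Du/\kappa_D}.$$

Let $m=\phi\{(g+l-\zeta)^{-1}\}$. For large negative $\zeta$, additivity of the $R$-transform and the subordination theorem (Biane, 1998) state that
$$m^{-1}=-\zeta+\mathcal R_g(-m)+\mathcal R_l(-m),\qquad\phi\{(g+l-\zeta)^{-1}\mid g\}=\{g-\zeta+\mathcal R_l(-m)\}^{-1}.$$
Both identities extend analytically to all $\zeta<\gamma_0$. At $\zeta=0$ the first is (5), so $m=\sigma_P^{-2}$. The root is unique because the right side of (5), divided by $\sigma_P^2$, is strictly decreasing.

Put $\omega=\mathcal R_l(-\sigma_P^{-2})$, which is the claimed value of $a$. By the second identity, $z_l=(g+l)^{-1}(g+\omega)-1$ has conditional expectation zero given $g$, and so does $z_{l'}$. The algebras generated by $(g,l)$ and $(g,l')$ are free with amalgamation over the algebra generated by $g$. Hence $\phi(z_l^*z_{l'})=0$.

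Set $Z_V=\Omega^{-1}(\Gamma+\omega I)-I$ and $Z=E_VZ_V$. In this paragraph, $E$ also averages over the covariates. Multiplying $D_1$ and $M_1$ on the left by a diagonal sign matrix $S$ preserves their law and changes $Z$ to $SZS$. Therefore $E(Z^TZ)$ is diagonal, and
$$n^{-1}E\|Ze\|^2=n^{-1}E\operatorname{tr}(Z_V^TZ_{V'})\to\phi(z_l^*z_{l'})=0 .$$
The limit follows by approximating the inverse by polynomials on a compact interval, with uniform integrability supplied by $\|Z_V\|\le1+(\|\Gamma\|+\omega)/\gamma_0$. Since $Ze=(E_V\Omega^{-1})\{(\Gamma+\omega I)e-h_0\}$, we obtain $\|h_0-\Gamma e-\omega e\|=o_p(n^{1/2})$. Thus $a_n\to\omega$ in probability.

On the set where $\|D_1\|,\|M_1\|\le Cn^{1/2}$, the quantity $a_n$ is an $O(n^{-1/2})$-Lipschitz function of the covariate entries. Gaussian concentration, applied to a Lipschitz extension, and the Borel–Cantelli lemma make the convergence almost sure. On the same set, $a_n$ is locally Lipschitz in $(\gamma_0,\gamma_D,\gamma_M)$, uniformly in $n$. One null set therefore serves for all parameter values.

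*Prediction.* Given the covariates, $V$ and the other differences, $Y_i$ has variance $1/(\Omega^{-1})_{ii}$. By Jensen's inequality, the average of these variances is at least $n/\operatorname{tr}\Omega^{-1}$, which tends to $\sigma_P^2$ in probability. Finally, taking traces in the subordination identity gives
$$\sigma_P^{-2}=\phi\{(g+a)^{-1}\}\le(a+b)^{-1}.$$
The inequality is strict when $\gamma_M>0$, since $g$ is then not constant. ∎

## References

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 42, 850–871.

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2025). A new design-based variance estimator for finely stratified experiments. arXiv:2503.10851.

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

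Biane, P. (1998). Processes with free increments. *Mathematische Zeitschrift*, 227, 143–174.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 1–40.

Chen, X. and Feng, X. (2027). On regression and leave-one-out adjustment in paired experiments. arXiv:2612.50458.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264, 773–795.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 46, 247–279.

Fogarty, C. B. (2018a). Regression-assisted inference for the average treatment effect in paired experiments. *Biometrika*, 105, 994–1000.

Fogarty, C. B. (2018b). On mitigating the analytical limitations of finely stratified experiments. *Journal of the Royal Statistical Society B*, 80, 1035–1056.

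Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*, 36, 1707–1722.

Harshaw, C., Middleton, J. and Sävje, F. (2026). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. *Statistics in Medicine*, 27, 4857–4873.

Jackson, P. H. and Agunwamba, C. C. (1977). Lower bounds for the reliability of the total score on a test composed of non-homogeneous items, I. *Psychometrika*, 42, 567–578.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 108, 815–828.

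Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Mukerjee, R., Dasgupta, T. and Rubin, D. B. (2018). Using standard tools from finite population sampling to improve causal inference for complex experiments. *Journal of the American Statistical Association*, 113, 868–881.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electronic Journal of Probability*, 15, 1703–1742.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika*, 47, 187–199.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13, 1364–1368.

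Wu, E. and Gagnon-Bartsch, J. A. (2021). Design-based covariate adjustments in paired experiments. *Journal of Educational and Behavioral Statistics*, 46, 109–132.
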